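\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\entset}{\mathcal{E}}
\newcommand{\relset}{\mathcal{R}}
\DeclareMathOperator{\shift}{shift}
\DeclareMathOperator{\concat}{concat}

\title{Knowledge Hypergraphs: Full Expressivity from One Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
HSimplE and HypE are embedding models for facts with any number of arguments. Fatemi, Taslakian, Vazquez and Poole proved that both can represent every set $\tau$ of true tuples with vectors of size $\max(\alpha|\tau|,\alpha)$, where $\alpha$ is the largest arity. Their proof builds a separate embedding for each model, and checks each embedding separately on true and on false tuples. We prove the same theorem with one embedding and one identity. The HSimplE score of a tuple counts its occurrences in $\tau$, and every HSimplE model is already a HypE model of the same size. We also show that no smaller size gives exact $0/1$ scores in the worst case.
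\end{abstract}

\section{Introduction}

A \emph{knowledge hypergraph} is a collection of facts $r(e_1,\dots,e_k)$, each saying that a relation $r$ holds among the entities $e_1,\dots,e_k$. An embedding model attaches a vector to each entity and relation, and scores a candidate fact from these vectors. The model is \emph{fully expressive} if, whichever facts are true, some choice of parameters tells them apart from the false ones. This guarantees that the form of the score does not impose a pattern, such as symmetry, on the data.

\citet{fatemi2020} introduce two such models. In \emph{HSimplE}, the vector of an entity is shifted according to its position in the tuple. In \emph{HypE}, it is convolved with filters belonging to that position and then projected. Their main theorem states that both models are fully expressive with vectors of size $\max(\alpha|\tau|,\alpha)$. Their supplementary material gives it in a strong form, with true tuples scoring exactly $1$ and false tuples exactly $0$, and proves it twice, once for each model.

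In this work, we give a shorter proof of the strong form. It rests on two observations. First, HypE needs no embedding of its own: its filters can carry out any linear map, and a shift is a linear map. Second, true and false tuples need no separate treatment: with indicator vectors, the HSimplE score of $x$ is the number of elements of $\tau$ equal to $x$. The indicator vectors themselves are those that \citeauthor{fatemi2020} use for HSimplE.

This paper contributes
(1) the observation that HypE contains HSimplE at the same embedding size,
(2) a complete proof of the expressivity theorem in a few lines, using only the definitions of the models, and
(3) two supplementary results, not needed for that proof, showing that short filters suffice and that the embedding size is optimal for exact scores.

\section{Related Work}

The earlier work closest to ours is of three kinds.

\paragraph{Expressivity on knowledge graphs.}
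\citet{kazemi2018} prove that SimplE is fully expressive; one of their two bounds comes from an induction that adds a coordinate for each true fact. Underlying this idea is the standard fact that a tensor is a sum of rank-one tensors, one for each nonzero entry. This is the most elementary polyadic decomposition \citep{hitchcock1927}, and our identity~\eqref{eq:count} is an instance of it. Comparing models by showing that one contains another is also an established method; see \citet{wang2018} for bilinear models.

\paragraph{Expressivity on knowledge hypergraphs.}
The only earlier proof that we know for HSimplE and HypE is that of \citet{fatemi2020}; we compare it with ours in Section~\ref{sec:compare}. Full expressivity was later established for GETD \citep{liu2020}, S2S \citep{di2021}, RAM \citep{liu2021} and ReAlE \citep{fatemi2021}. The bounds for the last two also use $\alpha|\tau|$ numbers per entity. These results concern other scoring functions, and we do not use them.

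\paragraph{Convolutions and linear maps.}
It is well known that a convolution whose filters cover the whole input is a fully connected layer; see, for example, \citet{long2015}. Our reduction applies this fact to HypE. We have not seen the resulting containment of HSimplE stated before. \citet{quigley2026} studies when exact linear and bilinear readouts force entity vectors to be linearly independent, and our supplementary lower bound is an argument of the same type.

\section{Definition and Notation}

Let $\entset$ and $\relset$ be finite nonempty sets of entities and relations. Each $r\in\relset$ has a fixed \emph{arity} $|r|\geq 1$, and $\alpha=\max_{r\in\relset}|r|$. A \emph{tuple} is an expression $t=t_0(t_1,\dots,t_k)$ with $t_0\in\relset$, $k=|t_0|$ and $t_1,\dots,t_k\in\entset$; entities may repeat. A \emph{ground truth} is a set $\tau$ of tuples. Its members are \emph{true}, and all other tuples are \emph{false}.

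We write $[A]$ for $1$ if the statement $A$ holds and $0$ if it does not. If $t$ has fewer than $i$ arguments, then $[t_i=e]=0$ for every entity $e$.

Vectors are rows, and $\vc{e},\vc{r}\in\R^d$ denote the embeddings of $e$ and $r$. We call $d$ the \emph{size} of the model. For vectors of equal length, $\odot(\vc{v}_1,\dots,\vc{v}_k)=\sum_p \vc{v}_1[p]\cdots\vc{v}_k[p]$. The convolution of $\vc{v}\in\R^d$ with a filter $\vc{w}\in\R^l$ at stride $s$ is the vector of length $q=\lfloor (d-l)/s\rfloor+1$ given by
\[
(\vc{v}*\vc{w})[p]=\sum_{j=1}^{l}\vc{v}[(p-1)s+j]\;\vc{w}[j].
\]

\section{Full Expressivity: Proposed Proof}

The two models of \citet{fatemi2020} score a tuple by the same formula,
\begin{equation}\label{eq:score}
\phi(r(e_1,\dots,e_k))=\odot\bigl(\vc{r},f(\vc{e}_1,1),\dots,f(\vc{e}_k,k)\bigr).
\end{equation}
They differ only in the function $f$, which adapts an entity vector to a position.

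\paragraph{HSimplE.}
Here $d=\alpha m$, and a vector consists of $\alpha$ consecutive \emph{blocks} of length $m$. The function is
\[
f(\vc{e},i)=\shift(\vc{e},(i-1)m),
\]
the cyclic left shift by $i-1$ blocks. It brings block $i$ to the front.

\paragraph{HypE.}
The hyperparameters are the number of filters $n$, their length $l$ and the stride $s$. Position $i$ has a matrix $\omega_i\in\R^{n\times l}$ whose rows $\omega_{i1},\dots,\omega_{in}$ are its filters, and all positions share a projection $P\in\R^{nq\times d}$. The function is
\[
f(\vc{e},i)=\concat(\vc{e}*\omega_{i1},\dots,\vc{e}*\omega_{in})\,P.
\]

\begin{theorem}[Expressivity; \citealp{fatemi2020}]\label{thm:main}
For every ground truth $\tau$, there are an HSimplE model and a HypE model, both of size $d=\max(\alpha|\tau|,\alpha)$, that score every true tuple $1$ and every false tuple $0$.
\end{theorem}

\begin{proof}
Every HSimplE model is a HypE model of the same size. Indeed, take $n=l=d$, $s=1$ and $P=I$. Each convolution is then a single dot product, so HypE has $f(\vc{e},i)=\vc{e}\,\omega_i^{\top}$, and we let $\omega_i^{\top}$ be the permutation matrix of the shift for position $i$.

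It remains to treat HSimplE. If $\tau$ is empty, use zero vectors. Otherwise each block has $|\tau|$ coordinates, which we label by the tuples $t\in\tau$. At coordinate $t$ of block $i$, set
\begin{equation}\label{eq:vectors}
\vc{e}[i,t]=[t_i=e],\qquad \vc{r}[i,t]=[i=1]\,[t_0=r].
\end{equation}
Since $\vc{r}$ vanishes outside the first block, and the shift for position $i$ brings block $i$ there, every tuple $x=r(e_1,\dots,e_k)$ has score
\begin{equation}\label{eq:count}
\phi(x)=\sum_{t\in\tau}[t_0=r]\,[t_1=e_1]\cdots[t_k=e_k]
=\sum_{t\in\tau}[t=x]=[x\in\tau].
\end{equation}
The middle equality holds because $t_0=r$ forces $t$ to have exactly $k$ arguments.
\end{proof}

\subsection{Comparison with the Original Proof}\label{sec:compare}

The original proof makes two constructions. For HypE, it groups the coordinates by fact and designs filters that extract one position from each group. For HSimplE, it groups them by position, as in~\eqref{eq:vectors}. Each construction is followed by a computation for true tuples, an argument by contradiction for false tuples, and the case of an empty ground truth.

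The proof above drops the HypE construction and all of its verification. The step that replaces them does not mention the ground truth, so it also carries any other representation by HSimplE over to HypE. The four arguments about true and false tuples become the single identity~\eqref{eq:count}.

The theorem, here as in the original paper, places no restriction on $n$, $l$ or $s$, and we used long filters because they make the reduction immediate. Nothing is lost by this choice. Theorem~\ref{thm:short} in the supplementary material converts our model to one with a single filter of length $\alpha$ per position, which is what the original construction uses.

\section{Conclusions}

The full expressivity of HSimplE and HypE comes down to the identity $\sum_{t\in\tau}[t=x]=[x\in\tau]$ and the linearity of a shift. The resulting size $\alpha|\tau|$ is optimal in the worst case when scores must equal $0$ or $1$ (Theorem~\ref{thm:tight}). We have not addressed how small the vectors can be when true and false tuples need only lie on opposite sides of a threshold.

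\section*{Supplementary Material}

The proof of Theorem~\ref{thm:main} does not depend on anything in this section.

\subsection*{Theorems}

\begin{theorem}[Short filters]\label{thm:short}
Let $1\leq n\leq\alpha$. Consider an HSimplE model of size $d=\alpha m$ whose relation vectors vanish outside their first $n$ blocks. Some HypE model of size $d$, with $n$ filters per position and $l=s=\alpha$, gives every tuple the same score.
\end{theorem}

\begin{proof}
Keep the relation vectors. Replace each entity vector $\vc{e}$ by the vector $\tilde{\vc{e}}$ whose entry $(p-1)\alpha+j$ is entry $p$ of block $j$ of $\vc{e}$. Let $\vc{u}_1,\dots,\vc{u}_\alpha$ be the standard basis of $\R^\alpha$, with subscripts read modulo $\alpha$. At stride $\alpha$ we have $q=m$, and $\tilde{\vc{e}}*\vc{u}_j$ is block $j$ of $\vc{e}$. Take $\omega_{ij}=\vc{u}_{i+j-1}$ and $P=(I_{nm}\;\;0)\in\R^{nm\times d}$. Then the HypE vector $f(\tilde{\vc{e}},i)$ agrees with $\shift(\vc{e},(i-1)m)$ on the first $n$ blocks, and no other block contributes to~\eqref{eq:score}.
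\end{proof}

The case $n=\alpha$ covers every HSimplE model. The case $n=1$ covers the model in the proof of Theorem~\ref{thm:main}.

\begin{theorem}[Optimality of the size]\label{thm:tight}
For all $\alpha,m\geq1$, there is a ground truth with $m$ true tuples and largest arity $\alpha$ such that every HSimplE or HypE model scoring true tuples $1$ and false tuples $0$ has size at least $\alpha m$.
\end{theorem}

\begin{proof}
Take relations $r_1,\dots,r_m$ of arity $\alpha$, and distinct entities $e_{pi}$ for $1\leq p\leq m$ and $1\leq i\leq\alpha$. Let $r_p(e_{p1},\dots,e_{p\alpha})$ be the only true tuple with relation $r_p$. Given a model as in the statement, let $L_{pi}(\vc{v})$ be the value of~\eqref{eq:score} on this tuple when the vector in position $i$ is replaced by $\vc{v}\in\R^d$. In both models $L_{pi}$ is linear. It equals $1$ at $\vc{e}_{pi}$, and $0$ at the vector of every other entity, because substituting that entity makes the tuple false. Applying $L_{pi}$ to a vanishing linear combination of the entity vectors shows that the coefficient of $\vc{e}_{pi}$ is zero. The $\alpha m$ entity vectors are therefore linearly independent, and $d\geq\alpha m$.
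\end{proof}

For this ground truth, \eqref{eq:vectors} assigns to the entities the standard basis of $\R^{\alpha m}$, and the proof shows that any exact model of that size assigns them a basis. So in the worst case, every proof of Theorem~\ref{thm:main} must produce the entity vectors of~\eqref{eq:vectors}, up to an invertible linear map.

\end{document}
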